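# Selective Sampling for Sparse Subspace Clustering: Optimal Subsample Sizes without Persistent Inradius

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace clustering (SSC) runs in linear time when every point is represented by a small shared subsample. Matsushima and Brbić introduced the S⁵C algorithm to select this subsample. For $L$ subspaces of dimension $d$, they stated a guarantee after $2dL+2L^2\log(2L/\delta)$ iterations. It assumes a large persistent inradius, a quantity that must vanish as the number of points $N$ grows. We remove this assumption. For deterministic data, we bound the mistakes of S⁵C independently of $N$ under an ordinary inradius condition, even with adversarial noise. A deterministic variant achieves the subspace detection property, and in the noiseless incoherent regime its worst-case subsample size is exactly optimal. For semi-random data, the unmodified algorithm needs only $O(L\log(N/\delta))$ iterations, tolerates intersecting subspaces, and clusters exactly in high dimension. We also prove lower bounds for all selection rules, and show that the two earlier theorems fail as printed.

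## 1 Introduction

Subspace clustering groups points that lie near a union of low-dimensional subspaces. SSC [2] regresses each point on all the others with an $\ell_1$ penalty $\lambda$, and then applies spectral clustering to the coefficients. Its cost is at least quadratic in $N$. The S⁵C algorithm of Matsushima and Brbić [1] restricts the regressions to a subsample. In each iteration it probes one random point and adds the point most correlated with that probe's residual.

The main theorem of [1] concerns noiseless classes of equal size. It asserts the subspace detection property (SDP) with probability $1-\delta$ after $T$ iterations if
$$0<\mu\le\lambda<\check r,\qquad T\ge 2dL+2L^2\log(2L/\delta).\tag{1}$$
Here $\mu$ is the largest correlation between points of different classes. The persistent inradius $\check r$ is the smallest inradius generated by $d$ points of one class. Although $T$ does not involve $N$, the hypothesis does: for fixed $d$ we show that $\check r=O(L/N)$. Large datasets must therefore have almost orthogonal classes.

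We prove guarantees that remain meaningful for large datasets.

- **Deterministic data (Theorem 1).** The ordinary inradius replaces $\check r$. Noise, unequal classes and penalties below the coherence are allowed. S⁵C makes a number of mistakes that is bounded independently of $N$, and probing the largest residual gives SDP with certainty. Under (1), with the coherence that its proof requires, $dL$ iterations of this variant suffice.
- **Semi-random data (Theorem 2).** At $\lambda=d^{-1/2}$, unmodified S⁵C has SDP after $O(L\log(N/\delta))$ iterations. The admissible affinity is of order $\sqrt d/\log(N/\delta)$, against order $\sqrt{\log(N/(dL))/d}$ in [1].
- **Optimality (Propositions 2 and 4).** In the main regimes, no selection rule can use substantially fewer points.

Our deterministic SDP guarantee differs from that of [1] in its notion of coherence and in its probe rule. Proposition 3 shows that neither change can be dropped.

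### 1.1 Related work

**Algorithmic aspect.** Subsamples for SSC have been chosen uniformly [3], by randomized hierarchical clustering [4], and by farthest first search [5]. Our probe rule borrows the farthest-first idea of [5], whose subspace-preserving guarantee concerns independent subspaces. Li, Hannig and Mukherjee [6] cluster the neighborhoods of a small random sample. They allow intersections and noise, but their two main theorems concern the in-sample stage of a different algorithm.

**Theoretical aspect.** With all points available, SSC was analyzed by Soltanolkotabi and Candès [7] and, under noise, by Wang and Xu [8]. Without noise, our separation condition is the principal recovery condition of You and Vidal [9]. It is more restrictive than the dual-direction conditions of [7, 8]. We know of no earlier analysis of selective sampling under it, and of no later improvement of the theorems in [1].

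Several of our tools have precedents. The mistake count resembles the eluder dimension [10]. We bound it using entrywise matrix powers, as in Alon [11]; Barvinok [12] obtains a related trade-off for approximating convex bodies. The use of rotation invariance comes from [7]. Lemma 7 is a resampling argument in the style of Clarkson and Shor [13], and Lemma 6 is a spherical substitute for the Khatri–Šidák inequality [14].

Table 1: Relation to earlier results. Symbols are defined in Section 4, and $\Lambda=\log(N/\delta)$.

| Result | Data model | Noise | Condition (noiseless case) | Iterations |
|---|---|---|---|---|
| [1], Theorem 1, as stated | deterministic | no | $\mu\le\lambda<\check r$ | $2dL+2L^2\log(2L/\delta)$ |
| Theorem 1(b) | deterministic | yes | $\max\{\nu,\lambda\}<r$ | $3LF(d,\kappa)$ |
| Theorem 1(c), $\lambda\le(2d)^{-1/2}$ | deterministic | yes | $\nu\le\lambda<r$ | $2dL$ (noiseless) |
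| [1], Theorem 2, as stated | semi-random | no | $a\lesssim\sqrt{\log(n/d)/d}$ | $2dL+2L^2\log(2L/\delta)$ |
| Theorem 2, $\lambda=d^{-1/2}$ | semi-random | no | $a\lesssim\sqrt d/\Lambda$ | $O(L\Lambda)$ |

## 2 Sparse subspace clustering

The data are unit vectors $x_1,\dots,x_N\in\mathbb R^M$. Their indices are partitioned into classes $I_1,\dots,I_L$, associated with $d$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_L$. Let $P_\ell$ be the orthogonal projection onto $\mathcal S_\ell$, and fix $0<\lambda<1$.

Given a subsample $S\subset[N]$, column $i$ of the representation matrix $\mathbf C$ solves
$$\min_c\ \frac12\Big\|x_i-\sum_jc_jx_j\Big\|^2+\lambda\|c\|_1\quad\text{subject to }\operatorname{supp}c\subset S\setminus\{i\}.\tag{2}$$
Spectral clustering is applied to $\mathbf W=|\mathbf C|+|\mathbf C|^\top$.

All minimizers of (2) have the same residual $v=v_i(S)=x_i-\sum_jc_jx_j$. They are characterized by
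$$|\langle x_j,v\rangle|\le\lambda\ \ (j\in S\setminus\{i\}),\qquad \langle x_j,v\rangle=\lambda\operatorname{sign}c_j\ \ (c_j\ne0).\tag{3}$$

## 3 Selective sampling-based SSC

### 3.1 Random probes

A *selection step with probe $i$* computes
$$g_i(S)=\max_{j\ne i}|\langle x_j,v_i(S)\rangle|.$$
If $g_i(S)>\lambda$, it adds the smallest maximizing index to $S$. By (3), this index is new.

S⁵C starts from $S_0=\varnothing$ and performs $T$ selection steps with independent uniform probes. This is Algorithm 1 of [1] with batch size one, which is the case analyzed there. We write $S_t$ for the subsample after $t$ iterations.

### 3.2 Largest-residual probes

Let $R(S)=\max_i\|v_i(S)\|$. The variant *greedy S⁵C* also starts from $S_0=\varnothing$ and repeats the following $T$ times:

1. Choose $i$ with $\|v_i(S)\|=R(S)$.
2. Perform the selection step with probe $i$.
3. Add $i$ to $S$.

It returns a set among $S_0,\dots,S_T$ that minimizes $R$. It solves $(T+1)N$ problems with at most $2T$ variables each, so its cost is linear in $N$.

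In the regime of Theorem 1(c) below, it can stop as soon as no column is zero. Zero columns are recognized from inner products, so selection then takes only $O(TN)$ inner products.

## 4 Theoretical guarantees

**Definition 1** (Subspace detection property). Column $i$ is *correct* for $S$ if every minimizer of (2) is nonzero and supported in the class of $i$. The subsample has SDP if all $N$ columns are correct.

Our negative results hold whichever minimizers are chosen. All proofs are in the appendices.

### 4.1 Deterministic data model

**Definition 2** (Inradius). The leave-one-out inradius is
$$r=\min_\ell\ \min_{i\in I_\ell}\ \min_{u\in\mathcal S_\ell,\,\|u\|=1}\ \max_{j\in I_\ell\setminus\{i\}}|\langle x_j,u\rangle|.$$
Equivalently, it is the least inradius of the bodies $\operatorname{conv}\{\pm P_\ell x_j:j\in I_\ell\setminus\{i\}\}$. Adding data never decreases it.

**Definition 3** (Subspace coherence and noise level).
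$$\nu=\max_\ell\max_{j\notin I_\ell}\|P_\ell x_j\|,\qquad \eta=\max_\ell\max_{j\in I_\ell}\|x_j-P_\ell x_j\|.$$

**Definition 4** (Size parameters). Let $A(d,\lambda)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise absolute inner products at most $\lambda$. For $\kappa>1$, let
$$F(d,\kappa)=\min\{m_p:\ p\in\mathbb N,\ \kappa^{2p}\ge3m_p\},\qquad m_p=\Big\lceil30\,p\binom{d+p-1}{p}\log(2d)\Big\rceil,$$
where $\mathbb N=\{1,2,\dots\}$.

Both quantities are finite. Appendix A verifies the following estimates.

- $A(d,\lambda)=d$ for $\lambda<1/d$, and $A(d,\lambda)<2d$ for $\lambda\le(2d)^{-1/2}$.
- $F(d,\kappa)=O(d\log 2d)$ for $\kappa\ge10\sqrt{d\log2d}$.
- $F(d,\kappa)\le\exp(O(d\kappa^{-2}\log\kappa))$ for $4\le\kappa\le\sqrt{d/\log2d}$.

**Theorem 1.** *Let the classes have arbitrary sizes, and suppose that*
$$\kappa:=\frac{r}{\max\{\lambda,\nu\}+8\eta/\lambda}>1.\tag{4}$$

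*(a) For every probe sequence, of any length, S⁵C probes an incorrect column at most $3LF(d,\kappa)$ times. With uniform probes, the fraction $\varepsilon_t$ of columns that are incorrect for $S_t$ satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\varepsilon_t\le\frac{3LF(d,\kappa)}T.$$

*(b) Greedy S⁵C has SDP whenever $T\ge3LF(d,\kappa)$.*

*(c) If also $\nu+3\eta/\lambda\le\lambda$, greedy S⁵C has SDP whenever $T\ge L\,A(d,\lambda+3\eta^2)$.*

Without noise and with $\nu<r$, the theorem covers every $\lambda\in(0,r)$. Read $\mu$ with absolute values. Then $\nu\le\mu/r$ by Definition 2, so the condition $\mu<r^2$ of [15] is sufficient.

With noise, the choice $\lambda=\max\{\nu,r/2\}$ allows any $\eta<r(r-\nu)/32$. This has the same form as the tolerance proved in [8] for the full dataset.

The next proposition compares (4) with (1).

**Proposition 1.** *Suppose that $\eta=0$, $d\ge2$, and every class has $n\ge d+1$ points. Then*
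$$\check r\le\min\Big\{r,\ \frac1d,\ \frac{\pi}{2(n-d+2)}\Big\}.$$

Hence $\nu\le\lambda<\check r$ is a special case of Theorem 1(c). In that case $T=dL$ iterations suffice, with no probability of failure.

**Proposition 2** (Lower bounds). *There are noiseless datasets on orthogonal subspaces with each of the following properties.*

*(a) For any given $d$ and $\lambda$: $r>\lambda$, and every subsample with SDP has at least $2LA(d,\lambda)$ points.*

*(b) For any given $d$ and $0<\epsilon<\lambda$: $r\ge1-\epsilon$, and every subsample with SDP has at least $\frac L2e^{d(\lambda-\epsilon)^2/2}$ points.*

*(c) For $d\ge2$ and any class size $n\ge 2d$: $r=d^{-1/2}$, and S⁵C has SDP with probability at most $2T/N$.*

Theorem 1(c) selects at most $2LA(d,\lambda)$ points when $\eta=0$. By part (a), this is exactly the optimal worst-case size under $\nu\le\lambda<r$. In part (b), $\kappa\to1/\lambda$ as $\epsilon\to0$, so the exponent $d\kappa^{-2}\log\kappa$ is optimal up to its logarithm. In part (c), with $\lambda<1/d$, uniform probes need $\Omega(N)$ iterations while greedy probes need $dL$.

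**Proposition 3** (Both changes are needed). *Let $L=2$ and $\eta=0$.*

*(a) For $d=2$ and every class size $n\ge3$, there are data with $0<\mu=\lambda<\check r$ for which no subsample has SDP.*

*(b) For arbitrarily large $d$, there are data with equal class sizes and $0<\mu\le\nu<\lambda<\check r$ on which S⁵C fails SDP with probability at least $p_0(1-18/d)^T$ for all $T\ge d$. Here $p_0>0$ does not depend on $T$.*

Each part contradicts Theorem 1 of [1] as printed. For (a), the cause is that Lemma 1 of [1] applies $\mu$ to a residual, which is not a data point; that step is valid with $\nu$. For (b), condition (1) would give a failure probability of at most $4e^{-(T-4d)/8}$.

### 4.2 Random data model

**Definition 5** (Semi-random model). The subspaces are fixed and $d\ge2$. Each class has $n=N/L$ points, uniform on the unit sphere of its subspace. All points are independent.

**Definition 6** (Affinity). For orthonormal bases $U_\ell$ of $\mathcal S_\ell$, let
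$$a=\max_{\ell\ne\ell'}\|U_\ell^\top U_{\ell'}\|_F,\qquad \omega=\max_{\ell\ne\ell'}\|U_\ell^\top U_{\ell'}\|_{\rm op}\le\min\{1,a\}.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. In the semi-random model, let $0<\delta\le1/2$, $\Lambda=\log(N/\delta)$ and $K=C_0e^{C_0d\lambda^2}$. Suppose that*
$$K\Lambda^2\le n\le e^{5d},\qquad \lambda\ge\min\Big\{\omega,\ C_0\frac{a\sqrt\Lambda+\omega\Lambda}{d}\Big\},\qquad T\ge KL\Lambda.\tag{5}$$
*Then unmodified S⁵C has SDP with probability at least $1-\delta$.*

*If also $T\le L\lambda d/(40\Lambda)$, then with probability at least $1-\delta$ the connected components of $\mathbf W$ are exactly the $L$ classes.*

The bound $n\le e^{5d}$ is implied by the assumption $\log(n/d)<4d$ of [1]. At $\lambda=d^{-1/2}$, the theorem has three consequences.

- $T=O(L\log(N/\delta))$ iterations suffice. This is always $O(dL+L\log(L/\delta))$, and it is far below $dL$ when $\Lambda\ll d$.
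- The affinity may be of order $\sqrt d/\Lambda$, and of order $\sqrt{d/\Lambda}$ when $\Lambda\ll\sqrt d$. Subspaces may then intersect, which $a\le\lambda$ rules out.
- If $d$ exceeds a constant multiple of $\Lambda^4$, then $O(\Lambda)$ selected points per class give exact clustering.

For $\lambda=c\sqrt{(\log n)/d}$ with small $c$, the admissible affinity is of order $\sqrt{d\log n}/\Lambda$. This is at least the order obtained in [7] using all the data.

**Proposition 4** (Lower bound). *There are absolute constants $c,n_0>0$ with the following property. Suppose that $n_0\le n\le e^{5d}$ and $1\le d\lambda^2\le\log n$. Then, with probability at least $1-Le^{-\sqrt n}$, every subsample with SDP has at least $c\,L\,e^{d\lambda^2/200}\log n$ points.*

When both results apply and $L/\delta$ is polynomial in $n$, the required size is therefore $Le^{\Theta(d\lambda^2)}\log N$ up to constant factors. At $\lambda=d^{-1/2}$, S⁵C is within a constant factor of the best subsample.

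Proposition 4 also contradicts Theorem 2 of [1]. Take two orthogonal subspaces, $n=d\lceil e^{3d}\rceil$ and $\lambda=1/5$. That theorem promises $O(d)$ iterations, whereas exponentially many points are needed.

## 5 Conclusion

Selective sampling does not need a persistent inradius. The ordinary inradius controls its mistakes on arbitrary noisy data, and logarithmically many points per class suffice on random data. We did not optimize $C_0$, and the value our proof gives is very large. Extending Theorem 2 to noisy data, and its connectivity statement to larger $T$, is left open.

## References

[1] S. Matsushima and M. Brbić. Selective sampling-based scalable sparse subspace clustering. NeurIPS, 2019.

[2] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. IEEE TPAMI, 2013.

[3] X. Peng, L. Zhang and Z. Yi. Scalable sparse subspace clustering. CVPR, 2013.

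[4] M. Abdolali, N. Gillis and M. Rahmati. Scalable and robust sparse subspace clustering using randomized clustering and multilayer graphs. arXiv:1802.07648.

[5] C. You, C. Li, D. P. Robinson and R. Vidal. Self-representation based unsupervised exemplar selection in a union of subspaces. arXiv:2006.04246.

[6] W. Li, J. Hannig and S. Mukherjee. Subspace clustering through sub-clusters. arXiv:1811.06580.

[7] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. Ann. Statist., 2012.

[8] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. JMLR, 2016.

[9] C. You and R. Vidal. Subspace-sparse representation. arXiv:1507.01307.

[10] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[11] N. Alon. Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput., 2009.

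[12] A. Barvinok. Thrifty approximations of convex bodies by polytopes. IMRN, 2014.

[13] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 1989.

[14] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA, 1967.

[15] C. You, D. P. Robinson and R. Vidal. Scalable sparse subspace clustering by orthogonal matching pursuit. CVPR, 2016.

[16] L. R. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inform. Theory, 1974.

## Appendix A: Preliminaries

**Lemma 1.** *Let $c$ minimize (2), with residual $v$. Put $\beta=\max\{\lambda,\max_{j\in S\setminus\{i\}}|\langle x_i,x_j\rangle|\}$. Then*
$$\lambda\|c\|_1=\langle x_i,v\rangle-\|v\|^2,\qquad \lambda\le\lambda/\beta\le\|v\|\le1.$$
*Moreover, the statements $\|v\|=1$, $c=0$ and $\beta=\lambda$ are equivalent.*

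*Proof.* By (3), $\langle x_i-v,v\rangle=\lambda\|c\|_1$, and $c=0$ is optimal exactly when $\beta=\lambda$. Expanding $\|x_i\|^2$ gives
$$1=\|v\|^2+\|x_i-v\|^2+2\lambda\|c\|_1.$$
This proves the upper bound and the equivalences. If $w=\|v\|<1$, then
$$1-w\le\langle x_i,x_i-v\rangle\le\beta\|c\|_1\le(\beta/\lambda)\,w(1-w),$$
so $w\ge\lambda/\beta$. ∎

A minimizer supported in the class of $i$ is also a minimizer for the part of $S$ in that class. By Lemma 1, SDP therefore requires that
$$\text{every }i\in I_\ell\text{ has some }j\in(S\cap I_\ell)\setminus\{i\}\text{ with }|\langle x_i,x_j\rangle|>\lambda.\tag{6}$$

**Size parameters.** Welch's bound [16] states that $A(d,\lambda)\le d(1-\lambda^2)/(1-d\lambda^2)$ when $d\lambda^2<1$. It gives both estimates for $A$.

The quantity $F$ is finite because $m_p$ grows polynomially in $p$. Its first estimate is the case $p=1$. For the second, take $p=\lceil Cd/\kappa^2\rceil$ with a large constant $C$. Then
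$$\binom{d+p-1}p\le\big(e(1+d/p)\big)^p\le(\kappa^2/2)^p.$$
Since $p\ge C\log2d$, we also have $2^p\ge95p\log2d$. Hence $3m_p\le\kappa^{2p}$, and $F\le\kappa^{2p}$.

**Standard inequalities.** Let $y$ be uniform on $\mathbb S^{d-1}$, with law $\sigma$. For a unit vector $z$,
$$\varphi(h):=\mathbb P(|\langle y,z\rangle|>h)\le2e^{-dh^2/2}.$$
For a 1-Lipschitz function $f$, $\mathbb P(f(y)>\mathbb Ef+t)\le2e^{-cdt^2}$ with an absolute $c>0$. A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$, and at least $2m$ with probability at most $e^{-m/3}$.

## Appendix B: Deterministic data model

Assume (4). Put $\zeta=\eta/\lambda$ and $\theta=\max\{\lambda,\nu\}+3\zeta$. Then $\theta+5\zeta=r/\kappa<1$ and $\zeta<1/8$.

**Lemma 2.** *Let $i\in I_\ell$, let $S$ be arbitrary, and put $v=v_i(S)$.*

*(i) If a minimizer of (2) uses a point outside $I_\ell$, then $(\nu+3\zeta)\|P_\ell v\|\ge\lambda$.*

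*(ii) If $\|v\|\ge\lambda/\theta$, then $g_i(S)-\eta\ge\kappa(\lambda+\eta)$.*

*Proof.* Write $P=P_\ell$ and $Q=I-P$. For a minimizer $c$, put
$$w=\sum_{j\notin I_\ell}c_jx_j,\qquad b=\sum_{j\notin I_\ell}|c_j|,\qquad e=Q\Big(x_i-\sum_{j\in I_\ell}c_jx_j\Big).$$
Then $Qv=e-Qw$ and $\|e\|\le\eta(1+\|c\|_1)$.

(i) By (3),
$$\lambda b=\langle w,v\rangle=\langle Pw,Pv\rangle+\langle Qw,e\rangle-\|Qw\|^2\le b\big(\nu\|Pv\|+\|e\|\big).$$
Lemma 1 gives $\lambda\|c\|_1\le\langle x_i,v\rangle\le\|Pv\|+\eta$. Dividing by $b>0$, we obtain
$$\lambda\le(\nu+\zeta)\|Pv\|+\lambda(\zeta+\zeta^2).$$
Thus $\lambda(1-2\zeta)\le(\nu+\zeta)\|Pv\|$. Since $\nu+3\zeta\le1$, we have $\nu+\zeta\le(1-2\zeta)(\nu+3\zeta)$, and (i) follows.

(ii) We first show that $\|Pv\|\ge(1-2\zeta)\lambda/\theta$. If $b>0$, this follows from (i). If $b=0$, Lemma 1 gives
$$\|Qv\|=\|e\|\le\eta(1+\|v\|/\lambda)\le2\zeta\|v\|,$$
which again implies it.

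By Definition 2, $g_i(S)\ge r\|Pv\|-\eta$. As $r\ge\theta$,
$$g_i(S)-\eta\ge\lambda\frac r\theta(1-4\zeta)\ge(\lambda+\eta)\frac r\theta(1-5\zeta).$$
Finally, $(1-5\zeta)(\theta+5\zeta)\ge\theta$, so $r(1-5\zeta)/\theta\ge\kappa$. ∎

**Lemma 3.** *Let $G$ be an $m\times m$ matrix of rank at most $d$ with unit diagonal. Suppose that its entries have absolute value at most $1/\kappa$ below the diagonal and at most $2$ above it. Then $m<F(d,\kappa)$.*

*Proof.* Otherwise, pass to a leading principal submatrix of size $m=m_p$, where $\kappa^{2p}\ge3m$. Its entrywise $p$-th power has rank at most $D=\binom{d+p-1}{p}\le d^p$, the dimension of the symmetric $p$-tensors on $\mathbb R^d$.

Write this power as $U+E$, with $U$ upper triangular and $E$ strictly lower triangular. Then
$$\det U=1,\qquad \|U\|_F\le2^pm,\qquad\|E\|_F^2\le\tfrac12m^2\kappa^{-2p}\le m/6.$$
Let $s_1\ge\dots\ge s_m$ be the singular values of $U$. Since $U+E$ has rank at most $D$, the Eckart–Young theorem gives $\sum_{j>D}s_j^2\le m/6$. As $m-D\ge m/2$, the arithmetic–geometric mean inequality yields
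$$1=\prod_js_j^2\le(2^pm)^{2D}\,3^{-(m-D)}\le(2^pm)^{2D}e^{-m/2}.$$
With $u=m/D$, this implies $u\le4p\log(2d)+4\log u$. But $u\ge30p\log(2d)>20$. The two terms on the right are then at most $2u/15$ and $3u/5$, a contradiction. ∎

**Lemma 4.** *Consider any sequence of selection steps, with arbitrary further additions to $S$ between steps. At most $3LF(d,\kappa)$ of the steps have a probe residual of norm at least $\lambda/\theta$.*

*Proof.* By Lemma 2(ii), each such step selects a new point. Fix $\ell$ and consider the steps whose selected point belongs to $I_\ell$; their probes may belong to any class. Denote the probes by $i_t$, the selected indices by $j_t$, the residuals by $v_t$, and the maximal correlations by $g_t$.

Join two steps $s$ and $t$ if $j_s=i_t$. The $j_s$ are distinct, so each $t$ creates at most one edge. Every subgraph thus has no more edges than vertices, and so has a vertex of degree at most two. The graph is therefore 3-colorable. Keep a largest color class.

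For distinct retained steps we have $j_s\ne i_t$. The numbers $B_{ts}=\langle P_\ell x_{j_s},v_t\rangle$ therefore satisfy
$$|B_{tt}|\ge g_t-\eta,\qquad |B_{ts}|\le\lambda+\eta\ \ (s<t),\qquad |B_{ts}|\le g_t+\eta\ \ (s>t).$$
The second bound uses (3), and the third uses the definition of $g_t$.

The matrix $B$ has rank at most $d$. Divide each row by its diagonal entry. By Lemma 2(ii) and $g_t>\lambda>8\eta$, the result satisfies the hypotheses of Lemma 3. So fewer than $F(d,\kappa)$ steps were retained. Multiplying by three and summing over $\ell$ proves the claim. ∎

**Proof of Theorem 1.** A zero column has residual norm $1\ge\lambda/\theta$. Together with Lemma 2(i), this shows that every incorrect column has residual norm at least $\lambda/\theta$.

(a) The first claim now follows from Lemma 4. Given the past, probe $t+1$ is incorrect with probability $\varepsilon_t$. Summing over $t$ gives the second claim.

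(b) Suppose that $R(S_t)\ge\lambda/\theta$ for all $t=0,\dots,T$. Running $T+1$ iterations would then contradict Lemma 4. Hence the returned set has $R<\lambda/\theta$, and all its columns are correct.

(c) By Lemma 2(i), a minimizer that uses another class would have $\|v\|\ge1$. Lemma 1 excludes this. So SDP is equivalent to $R(S)<1$.

While $R(S)=1$, the probe $i$ has a zero column and $v_i(S)=x_i$. By Lemma 2(ii), the step selects some $j\ne i$ with $|\langle x_j,x_i\rangle|>\lambda$. Column $i$ is never zero again, so these probes are distinct. Each of them is added to $S$, so their pairwise absolute inner products are at most $\lambda$.

Within one class, project these probes onto $\mathcal S_\ell$ and normalize. The absolute inner products are then at most
$$\frac{\lambda+\eta^2}{1-\eta^2}\le\lambda+3\eta^2<1.$$
Thus $R<1$ after at most $LA(d,\lambda+3\eta^2)$ iterations. ∎

## Appendix C: Random data model

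The selected points are neither independent nor uniform. We first separate the classes. We then study the region of the sphere that the selection steps certify to be empty.

Throughout, (5) holds and $C_0$ is sufficiently large. In particular, $n$ is large and $\lambda^2\le5/C_0$ is small.

The *isolated run* of class $\ell$ is S⁵C applied to that class alone, using the probes that fall in $I_\ell$.

**Lemma 5.** *With probability at least $1-\delta/3$, S⁵C selects the same points as the isolated runs, and no minimizer of (2) for any $S_t$ uses another class.*

*Proof.* Condition on the probes. For $0\le m\le n$, let $S^{\ell,m}$ consist of the first $m$ points selected in the isolated run, or all of them if there are fewer.

Let $i\in I_\ell$. The residual $v=v_i(S^{\ell,m})$ is nonzero, and it rotates with the data of class $\ell$. Hence $v/\|v\|=U_\ell\alpha$, where $\alpha$ is uniform on $\mathbb S^{d-1}$ and independent of the other classes.

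Let $j\in I_{\ell'}$ with $\ell'\ne\ell$. The function $\|U_{\ell'}^\top U_\ell\alpha\|$ is $\omega$-Lipschitz in $\alpha$, with mean at most $a/\sqrt d$. Apply concentration first to $\alpha$ and then to $x_j$. Outside an event of probability $4e^{-4\Lambda}$,
$$|\langle x_j,v\rangle|\le C\sqrt{\frac\Lambda d}\Big(\frac a{\sqrt d}+\omega\sqrt{\frac\Lambda d}\Big)$$
for an absolute $C$. Also, almost surely, $|\langle x_j,v\rangle|$ is either zero or less than $\omega$. By (5), it follows that $|\langle x_j,v\rangle|<\lambda$.

There are at most $2N^3$ triples $(i,m,j)$, so all these inequalities hold with probability at least $1-\delta/3$. Now induct on $t$. The isolated solutions satisfy (3) for the whole subsample, so the residuals agree. The strict inequalities prevent a point of another class from being selected or receiving a nonzero coefficient. ∎

Write $H(z,h)=\{y\in\mathbb S^{d-1}:|\langle y,z\rangle|>h\}$ for a double cap, and set $h_0=\cos(e^{-22})$. Using $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$,
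$$\varphi(h_0)=\frac{\int_0^{e^{-22}}\sin^{d-2}t\,dt}{\int_0^{\pi/2}\sin^{d-2}t\,dt}\le e^{-22(d-1)}\le e^{-11d}.\tag{7}$$

**Lemma 6.** *There are absolute constants $\lambda_0,C_1>0$ with the following property. Let $0<\lambda\le\lambda_0$, $q(\lambda)=\frac17e^{-C_1d\lambda^2}$ and $H=H(z,\lambda)$. Then $\sigma(H)\ge q(\lambda)$. Moreover,*
$$\sigma(D\cap H)\ge q(\lambda)\,\sigma(D)$$
*for every finite union $D=\bigcup_tH(u_t,h_t)$ with unit vectors $u_t$ and $\lambda\le h_t\le h_0$.*

*Proof.* Put $b=h_0^{-2}-1$, $C_2=15+60/b+225/b^2$, $\lambda_0=C_2^{-1/2}$ and $C_1=C_2/2$.

Suppose that $\|y\|\le1$ and $|\langle y,z\rangle|\le\lambda\|y\|$. For either $z'=\pm z$, the point $y_1=y+3\lambda z'$ satisfies
$$\langle y_1,z'\rangle\ge2\lambda,\qquad\|y_1\|^2\le\|y\|^2+15\lambda^2\le2.\tag{8}$$
So $y_1$ lies in the cone over $H$. Taking $z'=z$ and comparing volumes gives $1-\sigma(H)\le(1+15\lambda^2)^{d/2}\sigma(H)$. This proves the first claim.

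For the second, let $\mathcal W=\{\pm u_t/h_t\}$ and $f(y)=\max_{w\in\mathcal W}\langle w,y\rangle$. Let $w(y)$ be the first maximizer in a fixed ordering. The cone over $D$ is $\{y:f(y)>\|y\|\}$, and $1+b\le\|w\|^2\le\lambda^{-2}$ on $\mathcal W$.

Let $\Omega$ be the part of the cone over $D\setminus H$ with $1/2\le\|y\|\le1$. We map $\Omega$ into the cone over $D\cap H$ in two steps.

*Step 1.* By convexity, we can choose $z'=\pm z$ so that $y_1=y+3\lambda z'$ has $f(y_1)\ge f(y)$. For $w=w(y_1)$ we have $\langle w,y_1\rangle\ge f(y)\ge\langle w,y\rangle$. Hence $\langle w,z'\rangle\ge0$.

*Step 2.* If $f(y_1)>\|y_1\|$, put $y_2=y_1$. Otherwise put $y_2=y_1+\epsilon w$, where $\epsilon=15\lambda^2/b$. In the latter case $1/2\le f(y_1)\le2$, so
$$\Delta:=\|y_2\|^2-\|y_1\|^2=2\epsilon f(y_1)+\epsilon^2\|w\|^2\in[\epsilon,\ 4\epsilon+\epsilon^2/\lambda^2].$$
Using $f(y_1)>\|y\|$ and (8),
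$$\langle w,y_2\rangle^2-\|y_2\|^2=f(y_1)^2-\|y_1\|^2+(\|w\|^2-1)\Delta>-15\lambda^2+b\epsilon=0.$$

In both cases $y_2$ lies in the cone over $D$, and $\|y_2\|^2\le1+C_2\lambda^2\le2$. Since $\langle y_2,z'\rangle\ge2\lambda$, it also lies in the cone over $H$.

The map $x\mapsto x+\epsilon w(x)$ is injective, because $\langle w(x)-w(x'),x-x'\rangle\ge0$. So each step is at most two-to-one. Each step is also a translation on each of finitely many measurable pieces. Comparing volumes, and using $1-2^{-d}\ge3/4$, gives
$$\tfrac34\,\sigma(D\setminus H)\le4(1+C_2\lambda^2)^{d/2}\sigma(D\cap H).$$
Therefore $\sigma(D)\le7e^{C_1d\lambda^2}\sigma(D\cap H)$. ∎

Now consider the first $k$ steps of one isolated run, and identify its subspace with $\mathbb R^d$. Let $i_t$ and $v_t$ be the probe and residual at step $t$. Let $\bar g_t$ be the larger of $\lambda$ and the maximal correlation at that step. The *explored region* is
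$$D=\bigcup_{t\le k}\{y\in\mathbb S^{d-1}:|\langle y,v_t\rangle|>\bar g_t\}.$$
It is a union of double caps with thresholds $\bar g_t/\|v_t\|\ge\lambda$.

Fix an index $i_0$ in the class. Call a point *fresh* if its index is not among $i_0,i_1,\dots,i_k$. No fresh point lies in $D$. Let $n'$ be the number of fresh points, and $V$ the number of them that are selected.

**Lemma 7.** *Condition on the probes and on the positions of all points that are not fresh.*

*(i) $\mathbb E\big[2^V(1-\sigma(D))^{n'}\big]\le1$.*

*(ii) Fix a measurable set $H$ and $0<\gamma\le\sigma(H)$. The probability that $\sigma(D\cap H)\ge\gamma$ and no fresh point in $H$ is selected is at most $(1-\gamma)^{n'}$.*

*Proof.* Ties involving an unselected fresh point have probability zero. The run and its region $D$ are unchanged if we delete fresh points that are never selected. Almost surely, they are also unchanged if we add independent uniform points that all fall outside $D$.

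(i) Add $n'$ independent uniform points. Let $V^*$ count the selected points among these $2n'$ fresh points in the enlarged run. Given $V^*$, exchangeability makes them a uniform subset of that size. So all of them are original with conditional probability at most $2^{-V^*}$. Hence
$$1\ge\mathbb E\big[2^{V^*}\mathbf 1\{\text{no added point is selected}\}\big]\ge\mathbb E\big[2^V\mathbf 1\{\text{no added point lies in }D\}\big].$$
Integrating over the added points gives (i).

(ii) Let $D^\circ$ be the explored region of the run in which all fresh points in $H$ are deleted. On the stated event, $D^\circ=D$. So $\sigma(D^\circ\cap H)\ge\gamma$, and the deleted points avoid $D^\circ$.

Condition on which fresh points lie in $H$, say $m$ of them, and on the positions of the others. This determines $D^\circ$, while the $m$ points remain independent and uniform on $H$. The conditional probability of the event is therefore at most $(1-\gamma/\sigma(H))^m$. Averaging over $m\sim\mathrm{Bin}(n',\sigma(H))$ gives $(1-\gamma)^{n'}$. ∎

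**Lemma 8.** *With probability at least $1-\delta/3$, the isolated runs satisfy (6) after $T$ iterations in total.*

*Proof.* Put
$$q=q(\lambda),\qquad \tau=\frac{16\Lambda}{qn},\qquad k=\Big\lceil\frac{48n\tau}q\Big\rceil.$$
For large $C_0$, (5) gives $32k\tau\le q$, $k+1\le n/2$ and $T\ge2Lk$.

Extend the probe sequence indefinitely. Every class receives $k$ probes within the first $T$ iterations, except with probability $Le^{-k/4}\le Ne^{-4\Lambda}$. Property (6) persists as $S$ grows, so it suffices to consider the first $k$ probes of each class.

*Regular data.* Call two distinct indices $i,j$ of a class *close* if $\varphi(|\langle x_i,x_j\rangle|)<\tau$. Given $x_j$, this has probability $\tau$. Call the data *regular* if, for every $j$:

- at least $nq/2$ points of its class lie in $H(x_j,\lambda)$;
- at most $2n\tau$ indices are close to $j$.

By Lemma 6 and the binomial bounds, regularity fails with probability at most $2Ne^{-4\Lambda}$.

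*Four unlikely events.* Fix $i_0$ and put $H=H(x_{i_0},\lambda)$. Let $Y$ count the steps whose probe lies in $H$. Let $Z$ count the steps whose probe is close to an already selected index.

Given regular data, $Y$ stochastically dominates $\mathrm{Bin}(k,q/2)$. Given also the past, each step contributes to $Z$ with probability at most $2k\tau\le q/16$. So each of the events
$$E_1=\{Y<kq/4\},\qquad E_2=\{Z>kq/8\}$$
has conditional probability at most $e^{-kq/48}\le e^{-4\Lambda}$.

Next, without conditioning on regularity, consider
$$E_3=\{V\ge5n\tau,\ \sigma(D)<\tau\},$$
$$E_4=\{\sigma(D\cap H)\ge q\tau/2,\ \text{no fresh point in }H\text{ is selected}\}.$$
Lemma 7(i) gives $\mathbb P(E_3)\le2^{-5n\tau}e^{2n\tau}\le e^{-4\Lambda}$. Since $n'\ge n/2$, Lemma 7(ii) gives $\mathbb P(E_4)\le e^{-qn\tau/4}=e^{-4\Lambda}$.

*Outside these events, (6) holds for $i_0$.* Suppose instead that no selected point other than $x_{i_0}$ lies in $H$.

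First let $\sigma(D)\ge\tau$. Discard the caps whose threshold exceeds $h_0$. By (7), their total measure is at most $ke^{-11d}\le1/n\le\tau/2$. Lemma 6, applied to the remaining caps, gives $\sigma(D\cap H)\ge q\tau/2$. So $E_4$ occurs.

Now let $\sigma(D)<\tau$. A step that selects nothing has $\bar g_t=\lambda$. By Lemma 1, its cap has threshold at most the corresponding $\beta$. Thus
$$\varphi(\beta)\le\sigma(D)<\tau\le\varphi(\lambda).$$
Hence $\beta>\lambda$, and $\beta$ is attained by a selected index close to the probe. So at most $Z$ steps select nothing.

A selected point that is not fresh is either $x_{i_0}$ or a probe outside $H$. There are at most $1+k-Y$ such points. Outside $E_1\cup E_2$, it follows that
$$V\ge k-Z-(1+k-Y)=Y-Z-1\ge kq/8-1\ge5n\tau.$$
So $E_3$ occurs.

Summing over $i_0$, the total failure probability is at most $7Ne^{-4\Lambda}\le\delta/3$. ∎

**Proof of Theorem 2.** Lemmas 1, 5 and 8 give SDP with probability at least $1-2\delta/3$.

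For connectivity, put $\mu_0=\sqrt{10\Lambda/d}$ and $k'=2T/L$. Consider three further properties.

1. Distinct points of a class have absolute inner product at most $\mu_0$.
2. Each class receives at most $k'$ probes.
3. Any two points of a class have a third point of that class whose absolute inner product with each exceeds $2\lambda$.

Lemma 6, applied at $2\lambda$, gives $\sigma(H(z,2\lambda)\cap H(z',2\lambda))\ge q(2\lambda)^2$ for all unit $z,z'$. The three properties therefore fail with total probability at most
$$2N^2e^{-5\Lambda}+Le^{-T/(3L)}+N^2e^{-(n-2)q(2\lambda)^2}\le\delta/3.$$

Assume that they hold, together with the events of Lemmas 5 and 8. Each class then has at most $k'$ selected points. The upper bound on $T$ says that $2k'\mu_0^2\le\lambda$. By (6), $\lambda<\mu_0$, so $k'\mu_0\le1/2$.

For a minimizer $c$ of column $i$, (3) gives $\|c\|_\infty\le\mu_0+k'\mu_0\|c\|_\infty$. Hence $\|c\|_\infty\le2\mu_0$. If a selected $j\ne i$ of the same class has $c_j=0$, then
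$$|\langle x_j,x_i\rangle|\le\lambda+k'\mu_0\|c\|_\infty\le2\lambda.$$
By property 3, any two selected points of a class thus have a common neighbor in $\mathbf W$. By SDP, every point is adjacent to a selected point of its class, and no edge joins two classes. The components are therefore exactly the classes. ∎

## Appendix D: Comparisons and lower bounds

**Proof of Proposition 1.** The bound $\check r\le r$ holds because $n-1\ge d$. For the others, assume $\check r>0$, so that any $d$ points of a class are linearly independent.

Take a nontrivial relation $\sum_{j=1}^{d+1}\alpha_jx_j=0$ within a class, with $|\alpha_{d+1}|$ smallest. The point $\sum_{j\le d}\alpha_jx_j/\sum_{j\le d}|\alpha_j|$ lies on the boundary of $\operatorname{conv}\{\pm x_1,\dots,\pm x_d\}$. Its norm is at most $1/d$, so $\check r\le1/d$.

Next, fix $d-2$ points of a class. Project the other $m=n-d+2$ points onto the plane in $\mathcal S_\ell$ orthogonal to them. Two of the projections span lines at angle at most $\pi/m$. Take the unit vector in this plane orthogonal to the bisector of that angle. Its absolute inner product with these two points, and with the fixed ones, is at most $\sin(\pi/(2m))$. Hence $\check r\le\pi/(2m)$. ∎

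**Proof of Proposition 2.** In each part, all classes are copies of one configuration.

(a) Take $A(d,\lambda)$ vectors as in Definition 4, together with their negatives. By maximality, every unit vector has absolute inner product greater than $\lambda$ with one of them. Compactness and symmetry give $r>\lambda$. By (6), the negative of every point must be selected.

(b) Take a finite symmetric $\epsilon$-net of the sphere, so that $r\ge1-\epsilon$. By (6), the caps $H(x_j,\lambda-\epsilon)$ with $j\in S\cap I_\ell$ cover the sphere. Each has measure at most $2e^{-d(\lambda-\epsilon)^2/2}$.

(c) Take $e_1$, $-e_1$, and at least two copies of each of $e_2,\dots,e_d$. Until one of $\pm e_1$ in the first class is probed, all probe residuals are orthogonal to $e_1$. Neither point is then selected, so (6) fails. Such a probe occurs with probability at most $2T/N$. ∎

**Proof of Proposition 3.** (a) Fix $n$ and let $\alpha\to0$. Put $\theta_0=\alpha$, and space $\theta_1,\dots,\theta_{n-1}$ equally over $[-\alpha,-\alpha/2]$, including the endpoints. The two classes are
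$$x_j=\cos\theta_j\,e_1+\sin\theta_j\,e_2,\qquad y_j=\cos\theta_j\big(be_2+\sqrt{1-b^2}\,e_3\big)+\sin\theta_j\,e_4.$$
Then $\check r=\sin\frac{\alpha}{4(n-2)}$ and $\mu=b\sin\alpha\cos(\alpha/2)$. Set $\lambda=\check r/2$, and choose $b\in(0,1)$ so that $\mu=\lambda$.

A subsample with SDP contains some $y_k$ and some $x_j$ with $j\ge1$. Among the latter, let $x_s$ be nearest to $x_0$, at angle $\phi\le2\alpha$. Put $v=x_0-(\cos\phi-\lambda)x_s$, so that $\langle x_s,v\rangle=\lambda$.

Any other selected $x_j$ with $j\ge1$ lies at an angle $\psi\le\alpha/2$ beyond $x_s$. Hence, for small $\alpha$,
$$\langle x_j,v\rangle=\lambda\cos\psi-\sin\phi\sin\psi\in[-\alpha^2,\lambda]\subset[-\lambda,\lambda].$$
So $v$ is the residual of $x_0$ within its class. Under SDP it is also the residual for the whole subsample. However,
$$\langle y_k,v\rangle=b\cos\theta_k\big(\sin\alpha+(\cos\phi-\lambda)|\sin\theta_s|\big)\ge\big(\tfrac32-o(1)\big)\lambda,$$
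which contradicts (3).

(b) Let $d=6p$ for a prime $p\ge7$, and index the coordinates by $\{1,\dots,6\}\times\mathbb F_p$. The $p^2$ graphs of affine functions are 6-element sets $B$. They cover all coordinates, and any two share at most one. Let $w_B$ be supported on $B$, with three entries $1/\sqrt6$ and three entries $-1/\sqrt6$.

The first class consists of $e_1,\dots,e_d$ and unit vectors $x_B=w_B+o(1)$. Choose the perturbations so that all entries outside $B$ are positive and any $d$ points are linearly independent. Then $\check r>0$. Choose $\lambda$ below $\check r$ and below the absolute value of every entry of every $x_B$.

The second class is a copy in an almost orthogonal subspace, with $0<\mu\le\nu<\lambda$. By Lemma 2(i), residuals stay in their own subspaces, so the two classes evolve separately.

Suppose that only basis vectors have been selected in the first class. The residual of $x_B$ is then $x_B$ with the selected coordinates clipped to $\pm\lambda$. If $B$ has an unselected coordinate, the corresponding basis vector has absolute correlation $1/\sqrt6-o(1)$ with this residual. Every other $x_{B'}$ has at most $1/6+o(1)$. So another basis vector is selected. With some probability $p_0>0$, the first $d$ iterations therefore select exactly the basis.

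From then on, the residual of $x_B$ is $\lambda\operatorname{sign}(x_B)$. This sign vector equals $1$ outside $B$, and the entries of $w_{B'}$ sum to zero. Hence, for $B'\ne B$,
$$|\langle x_{B'},\lambda\operatorname{sign}(x_B)\rangle|\le\lambda\big(2/\sqrt6+o(1)\big)<\lambda.$$
Nothing is added to this class until one of its basis vectors is probed, and meanwhile their columns are zero. Each iteration probes one of them with probability $d/N\le18/d$. ∎

**Proof of Proposition 4.** Put $t=\lambda\sqrt d/10\ge1/10$ and $k=\lfloor ce^{t^2/2}\log n\rfloor$. Then $k\le cn^{1/200}\log n$.

Fix unit vectors $z_1,\dots,z_k\in\mathbb R^d$, and let $\xi$ be a standard Gaussian vector. The Khatri–Šidák inequality [14] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For small $c$, it gives
$$\mathbb P\big(|\langle\xi,z_j\rangle|\le t\text{ for all }j\big)\ge(1-e^{-t^2/2})^k\ge n^{-1/4}.$$
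The chi-square Chernoff bound gives
$$\mathbb P(\|\xi\|\le\sqrt d/10)\le(\sqrt e/10)^d\le n^{-1/3}.$$
For large $n$, the caps $H(z_j,\lambda)$ therefore leave uncovered a set of measure at least $n^{-1/4}/2$.

Take a union bound over the $k$-subsets of a class. The probability that the caps of some such subset cover the other $n-k$ points is at most
$$n^k\exp\big(-(n-k)n^{-1/4}/2\big)\le e^{-\sqrt n}.$$
Outside this event, (6) fails for every subsample with at most $k$ points in that class. A union bound over the $L$ classes completes the proof. ∎
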